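\documentclass{article}
\usepackage[top=2cm, bottom=2cm, right=2cm, left=2cm]{geometry}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[utf8]{inputenc}
\usepackage{booktabs}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Histogram Indexing over Constant Alphabets\\ with $n^{1+\epsilon}$ Preprocessing and Truly Sublinear Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Histogram (or Jumbled) Indexing asks to preprocess a text of length $n$ so that one can decide whether some substring contains each letter a prescribed number of times. For two letters the problem is solved by Monotone Min-Plus Convolution. For $\sigma \geq 3$ letters, all indexes we know of with truly sublinear query time use more than $n^{3/2}$ space, and that of Chan and Lewenstein (STOC'15) takes more than $n^{2-2/(\sigma+13)}$ time to build.

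We show that any polynomially superlinear preprocessing time is enough. For every constant $\sigma \geq 3$ and every $0 < \epsilon \leq 1$, we give a deterministic index that is built in $\Ot(n^{1+\epsilon})$ time and counts the matching substrings in $\Ot(n^{1-\epsilon/(\sigma-1)})$ worst-case time. We also show that a better ratio than $\sigma-1$ between the two exponents would beat both the FFT table and the linear scan for indexing a convolution with bounded values. As a consequence of the upper bound, linear space suffices for truly sublinear queries on all patterns of length $n^{1-\Omega(1)}$. With randomization, the trade-off extends to sumset queries on bounded monotone sets in constant dimension and to paths in labeled trees.
\end{abstract}

\paragraph{Keywords.}
Histogram Indexing; Jumbled Indexing; Monotone Min-Plus Convolution; 3SUM; Fine-Grained Complexity

\section{Introduction}

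The \textbf{histogram} of a string over the alphabet $\{1, \dots, \sigma\}$ is the vector in $\Z^\sigma$ whose $c$-th entry is the number of occurrences of the letter $c$. In \textbf{Histogram Indexing}, also called Jumbled Indexing, we preprocess a text $T$ of length $n$. A query is a vector $v$, and asks whether some substring of $T$ has histogram $v$. There are two naive solutions: slide a window over $T$ in $O(n)$ time per query, or store the histograms of all $O(n^2)$ substrings.

For $\sigma = 2$ the problem is equivalent to Monotone Min-Plus Convolution \cite{CL15}, so the algorithm of Chi, Duan, Xie and Zhang \cite{CDXZ22} builds an index with constant query time in $\Ot(n^{1.5})$ time\footnote{The notation $\Ot$ hides polylogarithmic factors, whose degree may depend on the constant alphabet size or dimension.}. The equivalence rests on the fact that the histograms of a fixed length form an interval, and this fails for three letters. For constant $\sigma \geq 3$, Kociumaka, Radoszewski and Rytter \cite{KRR17} gave the first index with truly subquadratic space and truly sublinear query time. Chan and Lewenstein \cite{CL15} made the preprocessing time truly subquadratic as well, using the Balog--Szemer\'edi--Gowers Theorem. Their query bound is sublinear only when the preprocessing bound exceeds $n^{2-2/(\sigma+13)}$. More recently, function inversion has reduced the space for arbitrary alphabets \cite{BGLPRS24, DGYZ26}, but its query time becomes linear at space $n^{3/2}$.

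This leaves open whether an index that costs little more than reading the text can be polynomially faster than the sliding window. In this paper we show that it can, for every constant alphabet. For four letters, for instance, $\Ot(n^{1.3})$ preprocessing gives $\Ot(n^{0.9})$ query time, whereas the bound of \cite{CL15} needs more than $n^{1.88}$ preprocessing to give any polynomial saving.

\begin{table}[h!]
\centering
\caption{Bounds (in $\Ot$) for Histogram Indexing over a constant alphabet of size $\sigma \geq 3$. Here $m$ is the length of the query and $\delta, \epsilon \in (0,1)$ are parameters, with $\delta$ sufficiently small in \cite{CL15}. A dash marks a result for which we compare only space and query time. The earlier bounds can be better than ours when the allowed space is close to quadratic.}
\label{tab:results}
\begin{tabular}{@{}llll@{}}
\toprule
Index & Preprocessing & Space & Query \\
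\midrule
Sliding window & $n$ & $n$ & $n$ \\
Kociumaka, Radoszewski and Rytter \cite{KRR17} & $n^2$ & $n^{2-\delta}$ & $m^{\delta(2\sigma-1)}$ \\
Chan and Lewenstein \cite{CL15} (randomized) & $n^{2-\delta}$ & $n^{2-\delta}$ & $n^{2/3+\delta(\sigma+13)/6}$ \\
Function inversion \cite{BGLPRS24}, \cite[Lemma 5.3]{DGYZ26} & -- & $n^{2-\delta}$ & $n^{2\delta} + \min\{n^{3\delta}, n^{1/2+\delta}\}$ \\
\midrule
Theorem \ref{thm:main} & $n^{1+\epsilon}$ & $n^{1+\epsilon}$ & $n^{1-\epsilon/(\sigma-1)}$ \\
Corollary \ref{cor:linear} & $n^{3/2}$ & $n$ & $n \cdot (m/n)^{1/(\sigma-1)}$ \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Definitions}
We work in the word RAM with words of $\Theta(\log n)$ bits and measure space in words. The \textbf{length} of a query $v$ is the sum of its entries, and an \textbf{occurrence} of $v$ is a position at which a substring with histogram $v$ starts. We assume that $v$ is non-negative and has length between $1$ and $n$, since other queries are trivial.

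A \textbf{cell} of side $r$ in $\Z^d$ is a set $a + \{0, \dots, r-1\}^d$ whose \textbf{corner} $a$ lies in $r\Z^d$. A subset of $\Z^d$ is \textbf{$n$-thin} if its coordinates are $O(n)$ in absolute value and it meets $O(n/r)$ cells of side $r$ for every power of two $r \leq n$. A walk of $r$ unit steps meets at most $2^d$ cells of side $r$, so every subset of a walk of $O(n)$ unit steps in $[-O(n), O(n)]^d$ is $n$-thin. Within this box, that includes all connected sets of $O(n)$ points. It also includes all \textbf{monotone sets}, whose points can be ordered so that each coordinate is monotone.

\paragraph{Results}
Our main result is the following trade-off. The bound in Table \ref{tab:results} is the case $\ell = \lceil n^{\epsilon/(\sigma-1)} \rceil$.

\begin{theorem}\label{thm:main}
Let $\sigma \geq 3$ be a constant and $1 \leq \ell \leq n$ an integer. A text of length $n$ over $\sigma$ letters can be preprocessed deterministically in $\Ot(n\ell^{\sigma-1})$ time so that the occurrences of any query can be counted in $O((n/\ell) \log n)$ worst-case time. If only queries of length at most $m$ have to be supported, the index occupies $O(n) + \Ot(m\ell^{\sigma-1})$ space.
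\end{theorem}

With randomization, the same trade-off holds for the convolution $(A * B)(s) = \sum_{a+b=s} A(a)B(b)$ of any two functions with thin support. For indicator functions of monotone sets, this solves the online version of the monotone 3SUM+ problem of \cite{CL15}: decide whether a query point lies in the sumset.

\begin{theorem}\label{thm:thin}
Let $d \geq 2$ be a constant and $1 \leq \ell \leq n$. Let $A, B \colon \Z^d \to \Z$ have $n$-thin supports and polynomially bounded values. After randomized preprocessing in $\Ot(n\ell^{d-1})$ time, $(A * B)(s)$ can be computed for any query $s \in \Z^d$. The answers are always correct, and with high probability every query takes $\Ot(n/\ell)$ time.
\end{theorem}

Section \ref{sec:applications} applies these theorems to linear-space indexes, batches of queries, finding an occurrence, paths in trees and single entries of a Monotone Min-Plus Convolution.

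Our last result explains the exponent $\sigma - 1$. In \textbf{Convolution Indexing} we preprocess two sequences $a, b \in \{0, \dots, U-1\}^M$, and a query $(x, y)$ asks whether there are indices with $i + j = x$ and $a_i + b_j = y$. One can tabulate all answers in $\Ot(MU)$ time by Fast Fourier Transform (FFT), or scan the sequences in $O(M)$ time per query. Any polynomial improvement of Theorem \ref{thm:main} would beat both at once.

\begin{theorem}\label{thm:lower}
Let $\sigma \geq 3$, $0 < \beta \leq 1$ and $0 \leq \alpha < (\sigma-1)\beta$ be constants. Suppose that Histogram Indexing over $\sigma$ letters can be solved with $O(n^{1+\alpha})$ preprocessing time and $O(n^{1-\beta})$ query time. Then for every $\kappa$ with $\frac{\alpha}{\sigma-1} < \kappa < \beta$ there is an $\eta > 0$ such that Convolution Indexing with $U = \Theta(M^{\sigma\kappa/(1-\kappa)})$ can be solved with $O((MU)^{1-\eta})$ preprocessing time and $O(M^{1-\eta})$ query time.
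\end{theorem}

This is a reduction, and we do not prove a lower bound for Convolution Indexing. It is informative when $\alpha$ is small, since $U$ can then be taken to be a small power of $M$, and we know of no such data structure in that range.

\paragraph{Full products and single entries}
Our starting point is the method of Chi et al.\ \cite{CDXZ22}: count solutions modulo a prime by polynomial multiplication, then use monotonicity to list the erroneous terms and subtract them. D\"urr \cite{Durr22} extends the method to rectangular matrices, and points out that her result does not directly improve the 3SUM+ problems of \cite{CL15}. Both papers compute a whole product, so the modulus has to be large enough to make the erroneous terms of all entries affordable. We use a much smaller modulus and postpone the subtraction until a query arrives. A query then pays only for its own erroneous terms, and already a modulus of about $n^{\epsilon}$ gives a polynomial saving. We do not improve the time to compute a whole Monotone Min-Plus Product or Convolution.

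\paragraph{Related work}
Skipping the windows whose letter counts are far from the query is the idea behind the jumping algorithm of Burcsi, Cicalese, Fici and Lipt\'ak \cite{BCFL12}, which is sublinear on random texts. Distinctions between heavy and light queries appear in \cite{KRR17, CL15}, and the decomposition of monotone sets into cells is from \cite{CL15}. Kasliwal, Polak and Sharma \cite{KPS25} subtract modular false positives at query time for 3SUM in preprocessed universes. Choosing a modulus deterministically by counting collisions with FFT is used by Fischer, Kaliciak and Polak \cite{FKP24}, and Jin, Park, Saha and Xu \cite{JPSX26} derandomize Monotone Min-Plus Product and Convolution. Our choice of moduli has to be good for every single query, and we cannot afford to enumerate the queries. To find the relevant ones we use the prime-residue frequency estimates of Ganguly and Majumder \cite{GM07} with a dyadic search as in \cite{CM05}.

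Amir, Chan, Lewenstein and Lewenstein \cite{ACLL14} reduce variants of Convolution-3SUM to Histogram Indexing; see also \cite{GKLP16}. Theorem \ref{thm:lower} follows their idea of encoding numbers by letter counts. It reaches the exponent $\sigma - 1$ because no letter is reserved as a separator. The 3SUM Hypothesis has since been refuted by Alman and Vassilevska Williams \cite{AV26}. Our algorithms use neither their result nor fast matrix multiplication.

\section{Histogram Indexing}
\label{sec:algo}

In this section we prove Theorem \ref{thm:main}. Let $d = \sigma - 1 \geq 2$, and let $m \leq n$ be the largest query length to be supported. A histogram of known length is determined by its first $d$ entries, so from now on a letter $c$ ranges over $\{1, \dots, d\}$. We store the number $\pi_c(i)$ of occurrences of $c$ among the first $i$ characters of $T$. For a length $x$ and a position $0 \leq i \leq n - x$, let
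$$g_{c,x}(i) = \pi_c(i+x) - \pi_c(i).$$
This value is available in constant time and changes by at most one when $i$ increases by one. A query $v$ of length $x$ asks for the number of positions $i$ with $g_{c,x}(i) = v_c$ for all $c$. Note that there are at most $n$ positions for each length.

We will \textbf{count differences modulo $p$} as follows. Given $s_0, \dots, s_n \in \Z$, multiply $\sum_j X^j Y^{s_j}$ by $\sum_i X^{-i} Y^{-s_i}$ modulo $Y^p - 1$. The coefficient of $X^x Y^z$ is the number of $i$ with $s_{i+x} - s_i \equiv z \pmod p$. So FFT gives these numbers for all $x$ and $z$ in $\Ot(np)$ time. For vectors $s_i \in \Z^d$ we use $d$ variables in place of $Y$, and the time is $\Ot(np^d)$.

\paragraph{Overview}
If $g_{c,x}(i)$ is at distance $D$ from $v_c$, then none of the next $D - 1$ positions is an occurrence and we can skip them. This scan is fast unless $g_{c,x}$ stays close to $v_c$ for a long time, in which case we call $v_c$ heavy. If some entry of the query is not heavy, the scan answers the query.

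Otherwise we look up the number of positions that match $v$ modulo a prime $p = \Ot(\ell)$. A table of these numbers for all lengths takes $\Ot(n\ell^d)$ time to compute. The \textit{erroneous terms} are the positions that match modulo $p$ and are not occurrences. At each of them, some $g_{c,x}(i) - v_c$ is a nonzero multiple of $p$, so we can find them by scanning for these multiples. This scan is not slowed down where $g_{c,x}$ is close to $v_c$, and for most primes it is not slowed down much elsewhere.

It remains to find few primes such that every query can use one of them. We can afford only $O(\log n)$ of the $d$-dimensional tables. However, the cost of a scan depends on one letter only, so it can be estimated from one-dimensional tables, and we can afford these for all $\Ot(\ell)$ candidate primes. Moreover, only $\Ot(\ell)$ values are heavy for each letter and length. We list them and select the primes greedily.

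\subsection{Algorithm}

Let $\lambda = \lceil \log_2 (2n) \rceil$, so that a nonzero integer of absolute value at most $2n$ has at most $\lambda$ prime divisors. Let $\PP$ be the set of the first $4\lambda\ell$ primes. Each of them is $\Ot(\ell)$. For $u \in \Z$ define
$$w(u) = \left\lfloor \frac{\ell}{|u|+1} \right\rfloor, \qquad W = \sum_{u \in \Z} w(u) = O(\ell \log n), \qquad E = \frac{nW}{4\ell} = O(n \log n).$$
Note that $w(u) = 0$ for $|u| \geq \ell$.

\begin{definition}
A \textbf{target} is a triple $\tau = (c, x, y)$ of a letter $c$, a length $1 \leq x \leq m$ and a value $0 \leq y \leq n$. Its \textbf{load} and its \textbf{erroneous load} for a prime $p$ are
$$N(\tau) = \sum_i w(g_{c,x}(i) - y) \qquad \text{and} \qquad F_p(\tau) = \sum_i \sum_{k \in \Z \setminus \{0\}} w(g_{c,x}(i) - y - kp).$$
\end{definition}

These two quantities bound the cost of scanning. By Lemma \ref{lem:scan}, the positions with $g_{c,x}(i) = y$ can be listed in $O((n + N(\tau))/\ell)$ time. The positions where $g_{c,x}(i) - y$ is a nonzero multiple of $p$ can be listed in $O((n + F_p(\tau))/\ell)$ time.

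\paragraph{Find the frequent values}
Let $h$ be the smallest integer with $2^h > n$. We describe this step for a fixed letter $c$ and length $x$. For $0 \leq t < h$ let $f_t(z)$ be the number of positions $i$ with
$$\lfloor \pi_c(i+x)/2^t \rfloor - \lfloor \pi_c(i)/2^t \rfloor = z.$$
In particular, $f_0(z)$ is the number of positions with $g_{c,x}(i) = z$. We estimate $f_t$ by
$$\tilde f_t(z) = \min_{p \in \PP} \sum_{z' \equiv z \ (\mathrm{mod}\ p)} f_t(z').$$
By counting differences modulo $p$, we compute the inner sums for all $c$, $x$, $t$, $p$ and all residues in $\Ot(n\ell^2)$ total time. One value $\tilde f_t(z)$ then costs $\Ot(\ell)$ time. Set $Z_h = \{0\}$ and for $t = h-1, \dots, 0$ compute
$$Z_t = \{ z \in \Z : \lfloor z/2 \rfloor \in Z_{t+1} \text{ and } \tilde f_t(z) + \tilde f_t(z+1) > n/\ell \}.$$
By Lemma \ref{lem:frequent}, each $Z_t$ has at most $4\ell$ elements and $Z_0$ contains every $z$ with $f_0(z) > n/\ell$. So the search takes $\Ot(\ell^2)$ time for each pair $(c, x)$.

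\paragraph{List the heavy targets}
For a target $\tau = (c, x, y)$ let
$$\tilde N(\tau) = \sum_{z \in Z_0} \tilde f_0(z) \, w(z - y),$$
where $Z_0$ and $\tilde f_0$ belong to the pair $(c, x)$. We call $\tau$ \textbf{heavy} if $\tilde N(\tau) > n$, and \textbf{light} otherwise. Each $z \in Z_0$ contributes to fewer than $2\ell$ values of $y$, so we can list the heavy targets in $\Ot(\ell^2)$ time for each pair $(c, x)$. Let $\HH$ be the set of all heavy targets. Lemma \ref{lem:heavy} shows that $|\HH| = \Ot(m\ell)$ and that light targets have load $O(n \log n)$.

\paragraph{Select the primes}
We do not know $F_p(\tau)$, but we can compute $N(\tau) + F_p(\tau)$. As a function of $y \bmod p$, this sum is the cyclic convolution of $f_0$ and $w$, both reduced modulo $p$. All these convolutions take $\Ot(\ell^2)$ time for each pair $(c, x)$. Call $p \in \PP$ \textbf{good} for $\tau$ if
$$N(\tau) + F_p(\tau) \leq \min_{q \in \PP} \big( N(\tau) + F_q(\tau) \big) + 4dE,$$
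and \textbf{bad} otherwise. We classify all pairs in $\HH \times \PP$ in $\Ot(m\ell^2)$ time. By Lemma \ref{lem:good}, a good prime has $F_p(\tau) = O(n \log n)$, and most primes are good.

Let $R = 2d \lceil \log_2 (|\HH| + 2) \rceil = O(\log n)$. We select primes $p_1, \dots, p_R \in \PP$ one at a time, with repetitions allowed. Let $b(\tau)$ be the number of selections so far that are bad for $\tau$. In each round we take the prime that minimizes the resulting value of $\sum_{\tau \in \HH} 2^{b(\tau)}$. These sums fit in $O(1)$ words, so the selection takes $O(R\,|\HH|\,|\PP|) = \Ot(m\ell^2)$ time. We store $\HH$ as a sorted list, with $R$ bits for each target that tell which selected primes are good for it.

\paragraph{Build the tables}
For each selected prime $p$, each length $x \leq m$ and each $z \in \Z_p^d$, we store the number $C_p(x, z)$ of positions $i$ with $g_{c,x}(i) \equiv z_c \pmod p$ for all $c$. Counting differences modulo $p$ gives these tables in $\Ot(n\ell^d)$ time, and they occupy $\Ot(m\ell^d)$ space. All intermediate data of the earlier steps is discarded.

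\paragraph{Answer a query}
Given $v$ of length $x$, we look up the $d$ targets $\tau_c = (c, x, v_c)$ in $\HH$.

If some $\tau_c$ is light, we list the positions with $g_{c,x}(i) = v_c$ and check each of them in constant time. Every occurrence is in this list.

If all $\tau_c$ are heavy, then by Lemma \ref{lem:select} some selected prime $p$ is good for all of them, and we find it in $O(R)$ time. The entry $C_p(x, (v_1, \dots, v_d) \bmod p)$ counts the occurrences together with the erroneous terms. For each letter $c$ we list the positions where $g_{c,x}(i) - v_c$ is a nonzero multiple of $p$. Among them we count those that match $v$ modulo $p$ and for which $c$ is the first letter with $g_{c,x}(i) \neq v_c$. This counts every erroneous term exactly once, and we subtract the total from the table entry.

\paragraph{Total running time}
The preprocessing takes $\Ot(n\ell^2 + n\ell^d) = \Ot(n\ell^{\sigma-1})$ time, because $d \geq 2$. The prefix counts, the list $\HH$ and the tables occupy $O(n) + \Ot(m\ell^{\sigma-1})$ space. A query spends $O(\log n)$ time on lookups and performs at most $d$ scans, each with load or erroneous load $O(n \log n)$. It therefore takes $O((n/\ell) \log n)$ time.

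\subsection{Proof of correctness}

\begin{lemma}\label{lem:scan}
Let $g = g_{c,x}$, and let $Y \subseteq \Z$ be a nonempty set whose distance from a given integer can be computed in constant time. The positions $i$ with $g(i) \in Y$ can be listed in time
$$O\Big( \frac{1}{\ell} \Big( n + \sum_i \sum_{y \in Y} w(g(i) - y) \Big) \Big).$$
\end{lemma}

\begin{proof}
Let $D(i)$ be the distance from $g(i)$ to $Y$. It changes by at most one between consecutive positions. Start at $i = 0$. At position $i$, report $i$ if $D(i) = 0$, and move to $i + \max\{1, D(i)\}$. No position is missed, because $D(i+s) \geq D(i) - s > 0$ for $0 < s < D(i)$.

Consider a move other than the last one, from $i$ to $i'$. We claim that $\sum_{j=i}^{i'-1} \frac{1}{D(j)+1} \geq \frac12$. This is clear if $D(i) = 0$. Otherwise the sum has $D(i)$ terms, and each has $D(j) + 1 \leq 2D(i)$. Hence there are at most $1 + 2\sum_j \frac{1}{D(j)+1}$ moves. The bound follows from $\ell \leq n$ and
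$$\frac{\ell}{D(j)+1} \leq 1 + w(D(j)) \leq 1 + \sum_{y \in Y} w(g(j) - y). \qedhere$$
\end{proof}

\begin{lemma}\label{lem:estimate}
For all $0 \leq t < h$ and $0 \leq z \leq 2^h$ we have $f_t(z) \leq \tilde f_t(z) \leq f_t(z) + \frac{n}{4\ell}$.
\end{lemma}

\begin{proof}
The first inequality is immediate. The function $f_t$ is supported on $\{0, \dots, n\}$ and its values sum to at most $n$. Since $2^h \leq 2n$, each $z' \neq z$ in the support is congruent to $z$ modulo at most $\lambda$ primes. So these $z'$ contribute at most $n\lambda/|\PP| = n/(4\ell)$ on average over $p \in \PP$, and the minimum is at most the average.
\end{proof}

\begin{lemma}\label{lem:frequent}
Each $Z_t$ has at most $4\ell$ elements, and $Z_0$ contains every $z$ with $f_0(z) > n/\ell$.
\end{lemma}

\begin{proof}
By induction $Z_t \subseteq \{0, \dots, 2^{h-t} - 1\}$, so Lemma \ref{lem:estimate} applies to all the estimates that we use. For $t < h$ it shows that every $z \in Z_t$ has $f_t(z) + f_t(z+1) > n/(2\ell)$. The left-hand sides sum to at most $2n$ over all $z$, so $|Z_t| \leq 4\ell$.

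Now let $f_0(z) > n/\ell$ and put $z_t = \lfloor z/2^t \rfloor$. For every integer $a$, the difference $\lfloor (a+z)/2^t \rfloor - \lfloor a/2^t \rfloor$ is $z_t$ or $z_t + 1$. Therefore
$$\tilde f_t(z_t) + \tilde f_t(z_t+1) \geq f_t(z_t) + f_t(z_t+1) \geq f_0(z) > n/\ell.$$
As $z_h = 0$ and $\lfloor z_t/2 \rfloor = z_{t+1}$, we get $z_t \in Z_t$ for $t = h, \dots, 0$.
\end{proof}

\begin{lemma}\label{lem:heavy}
There are at most $2W$ heavy targets for each pair $(c, x)$. Every light target $\tau$ has $N(\tau) \leq n + nW/\ell = O(n \log n)$.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:estimate} and \ref{lem:frequent} we have $\sum_{z \in Z_0} \tilde f_0(z) \leq n + 4\ell \cdot \frac{n}{4\ell} = 2n$. Hence $\sum_y \tilde N(c, x, y) \leq 2nW$, which gives the first claim. For the second, write $N(\tau) = \sum_z f_0(z) w(z - y)$. The terms with $z \in Z_0$ sum to at most $\tilde N(\tau) \leq n$. All other terms have $f_0(z) \leq n/\ell$, so they sum to at most $nW/\ell$.
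\end{proof}

\begin{lemma}\label{lem:good}
For every target $\tau$, at most a $\frac{1}{4d}$ fraction of $\PP$ is bad, and every good prime has $F_p(\tau) \leq (4d+1)E$.
\end{lemma}

\begin{proof}
Let $\tau = (c, x, y)$. We can write $F_p(\tau)$ as the sum of $w(u)$ over all pairs $(i, u)$ such that $|u| < \ell$ and $g_{c,x}(i) - y - u$ is a nonzero multiple of $p$. This integer has absolute value at most $2n$, so each pair contributes for at most $\lambda$ primes. Hence the average of $F_p(\tau)$ over $\PP$ is at most $nW\lambda/|\PP| = E$.

The term $N(\tau)$ cancels in the definition of a good prime, so $p$ is good if and only if $F_p(\tau) \leq \min_q F_q(\tau) + 4dE$. The minimum lies between $0$ and $E$. Thus good primes satisfy the claimed bound, and bad primes have $F_p(\tau) > 4dE$. Markov's inequality bounds the fraction of the latter.
\end{proof}

\begin{lemma}\label{lem:select}
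For any $d$ heavy targets, one of $p_1, \dots, p_R$ is good for all of them.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:good}, a uniformly random prime multiplies $\sum_{\tau \in \HH} 2^{b(\tau)}$ by at most $1 + \frac{1}{4d} \leq 2^{1/(2d)}$ in expectation. The selected prime does at least as well. So after $R$ rounds every $\tau \in \HH$ satisfies
$$2^{b(\tau)} \leq |\HH| \cdot 2^{R/(2d)} < 2^{R/d}.$$
Each of the $d$ targets therefore rules out fewer than $R/d$ of the $R$ selections, and at least one remains.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\section{Applications}
\label{sec:applications}

The first two applications follow from Theorem \ref{thm:main} and are deterministic. The others use Theorem \ref{thm:thin}, which is proved in Appendix \ref{app:thin}, and their time bounds hold with high probability.

\subsection{Linear Space}

The tables of Theorem \ref{thm:main} are smaller for short queries, so short queries can use a larger $\ell$.

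\begin{corollary}\label{cor:linear}
For constant $\sigma \geq 3$ there is a deterministic index of size $O(n)$ that counts the occurrences of a query of any length $m$ in $\Ot(n \cdot (m/n)^{1/(\sigma-1)})$ time. It can be built in $\Ot(n^{3/2})$ time.
\end{corollary}

\begin{proof}
Let $d = \sigma - 1$. Let $m$ range over $n$ and the powers of two below $n$, and set $\ell = \lfloor (n/m)^{1/d} / \log^C n \rfloor$ for a large constant $C$. If $\ell \geq 1$, we build the index of Theorem \ref{thm:main} for these $m$ and $\ell$. Apart from the prefix counts, which are shared, it has size $\Ot(m\ell^d) = O(n/\log n)$. A query uses the smallest $m$ that is at least its length. If $\ell = 0$ for this $m$, the sliding window is within the claimed bound.

For $m \geq \sqrt n$ the construction takes $\Ot(n\ell^d) = \Ot(n^2/m) = \Ot(n^{3/2})$ time. For $m < \sqrt n$ we treat each length $x \leq m$ separately instead of counting differences by FFT. One pass over the text gives a function $f_t$ exactly. It has $O(m)$ nonzero values, so reducing it modulo all primes in $\PP$ takes $\Ot(\ell(m + \ell))$ time. The entries $C_p(x, \cdot)$ take $\Ot(n + \ell^d)$ time by further passes, and all other steps take $\Ot(\ell^2)$ time per length. Since $\ell m \leq n$ and $\ell^2 \leq \ell^d \leq n$, the total is $\Ot(nm) = \Ot(n^{3/2})$.
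\end{proof}

For three letters the query time is $\Ot(\sqrt{nm})$. In general it is truly sublinear whenever $m \leq n^{1-\Omega(1)}$. In comparison, as the space in \cite{KRR17} approaches linear, the query bound there approaches $m^{2\sigma-1}$, which is sublinear only for $m < n^{1/(2\sigma-1)}$.

\subsection{Batches of Queries}

Suppose that we are given a text over $\sigma \geq 3$ letters and $q \leq n$ queries, possibly all of different lengths. Sliding windows take $O(nq)$ time. Theorem \ref{thm:main} takes $\Ot(n\ell^{\sigma-1} + qn/\ell)$ time, which is $\Ot(nq^{1-1/\sigma})$ for $\ell = \lceil q^{1/\sigma} \rceil$. The queries may arrive one at a time.

\subsection{Finding an Occurrence}

Let $\sigma \geq 2$, and let $\pi(i) \in \Z^\sigma$ be the histogram of the prefix of length $i$. These vectors are distinct and form a monotone set. Let $B$ be its indicator function. For a set $S$ of positions, let $A_S(-\pi(i)) = i + 1$ for $i \in S$, and let $A_S$ be zero elsewhere. Then $(A_S * B)(v)$ is the sum of $i + 1$ over the occurrences $i \in S$ of $v$.

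We isolate an occurrence by the usual sampling argument \cite{Seidel95}. For each $t = 0, \dots, \lceil \log_2 n \rceil$, draw $O(\log n)$ sets $S$ that contain each position independently with probability $2^{-t}$, and apply Theorem \ref{thm:thin} to each pair $A_S, B$. If $v$ has $k \geq 1$ occurrences and $2^{t-1} < k \leq 2^t$, then such a set contains exactly one of them with constant probability. By a union bound over the $n^{O(1)}$ queries, with high probability every query that has an occurrence has one isolated by some set. Candidates are verified in constant time. So we can return an occurrence, if there is one, in $\Ot(n/\ell)$ time after $\Ot(n\ell^{\sigma-1})$ preprocessing.

\subsection{Paths in Trees}

\begin{corollary}
Let $\sigma \geq 2$ be a constant and $1 \leq \ell \leq n$. A tree with $n$ vertices labeled by $\sigma$ letters can be preprocessed in $\Ot(n\ell^{\sigma-1})$ time so that, with high probability, the paths with any given histogram can be counted in $\Ot(n/\ell)$ time.
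\end{corollary}

\begin{proof}
A tree with $e \geq 2$ edges can be split at a centroid $r$ into two subtrees $T_1, T_2$ that share only $r$ and have at most $2e/3$ edges each. We split recursively as long as $e > \ell$. The single vertices and the paths inside the final pieces number $O(n\ell)$ in total, and we store their histograms with multiplicities in a search tree.

Every other path is cut by exactly one split, with one end in $T_1 \setminus \{r\}$ and the other in $T_2 \setminus \{r\}$. For this split, let $A(a)$ be the number of paths from $r$ to $T_1 \setminus \{r\}$ with histogram $a$. Define $B$ in the same way for $T_2$, but without counting the label of $r$. Then $(A * B)(v)$ counts the cut paths with histogram $v$. Both supports lie in connected sets of at most $e + 1$ points with coordinates at most $e + 1$. So the data structure of Appendix \ref{app:thin} takes $\Ot(e\ell^{\sigma-1})$ preprocessing time and $\Ot(e/\ell)$ expected query time. The values $e$ sum to $O(n \log n)$ over all splits. As in Appendix \ref{app:thin}, taking $O(\log n)$ independent copies of the whole index makes the bound hold for all queries with high probability.
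\end{proof}

\subsection{Entries of a Monotone Min-Plus Convolution}

Let $a_0, \dots, a_{n-1}$ and $b_0, \dots, b_{n-1}$ be non-decreasing sequences of non-negative integers bounded by $O(n)$, and let $c_x = \min_{i+j=x} \{a_i + b_j\}$. We use the reduction of Chan and Lewenstein \cite[Section 3.2]{CL15}. Set $a_n = a_{n-1}$ and $b_n = b_{n-1}$, and consider the monotone sets $\{(i, y) : a_i \leq y \leq a_{i+1}\}$ and $\{(j, y) : b_j \leq y \leq b_{j+1}\}$. Column $x$ of their sumset is the union of the intervals $[a_i + b_j, a_{i+1} + b_{j+1}]$ with $i + j = x$. The intervals for $(i, j)$ and $(i+1, j-1)$ share the point $a_{i+1} + b_j$, so the column is a single interval with lower end $c_x$.

Starting from any value $a_i + b_{x-i}$, we find $c_x$ by binary search with Theorem \ref{thm:thin}. So after $\Ot(n\ell)$ preprocessing, each entry takes $\Ot(n/\ell)$ time, and any $q$ entries take $\Ot(n\sqrt q)$ time in total. For $q = 2n - 1$ this is the bound of Chi et al.\ \cite{CDXZ22}.

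\appendix

\section{Convolution Queries for Thin Sets}
\label{app:thin}

We prove Theorem \ref{thm:thin}. A thin set has no natural order to scan in, so we find the erroneous terms by refining cells, much as the segments are refined in \cite{CDXZ22}. We may assume that $\ell$ is a power of two. We may also assume that the query $s$ has coordinates $O(n)$, since otherwise the answer is zero.

A cell of $A$ is a cell that meets the support of $A$, and $A_I$ denotes the restriction of $A$ to such a cell $I$. We use the same notation for $B$. Let $I$ be a cell of $A$ and $J$ a cell of $B$, both of side $r$, with corners $a$ and $b$. We call $(I, J, t)$ a \textbf{live triple} of side $r$ if $t \in a + b + \{0, \dots, 2r-1\}^d$. If the triple is not live, then $(A_I * B_J)(t) = 0$. By thinness, the number of live triples of side $r$ is
\begin{equation}\label{eq:live}
O\big( (n/r)^2 \cdot r^d \big) = O(n^2 r^{d-2}).
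\end{equation}

\paragraph{Preprocessing}
Take a prime $P = \Theta(n\ell^{d-1})$ that is larger than every coordinate difference between a query $s$ and the point $t$ of a live triple of side at most $\ell$. This is possible because these differences are $O(n)$. Choose $u \in \Z_P^d$ uniformly at random and let $\varphi(t) = \langle u, t \rangle \bmod P$. The map $\varphi$ is additive, and for such points $t \neq s$ we have $\varphi(t) = \varphi(s)$ with probability $1/P$. We store three things.
\begin{enumerate}
\item The table $C(z) = \sum_{t : \varphi(t) = z} (A * B)(t)$ for $z \in \Z_P$. It is a cyclic convolution of length $P$.
\item The cells of $A$ and $B$ of sides $1, 2, 4, \dots, \ell$, each with pointers to its at most $2^d$ children.
\item A bucket for every $z \in \Z_P$. For each cell $J$ of $B$ with side $\ell$ and corner $b$, and each $y \in b + \{0, \dots, 2\ell-1\}^d$, we put the pair $(J, y)$ into bucket $\varphi(y)$.
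\end{enumerate}
The buckets hold $O((n/\ell) \cdot \ell^d)$ pairs, so the preprocessing takes $\Ot(n\ell^{d-1})$ time.

\paragraph{Query}
Call a live triple $(I, J, t)$ \textit{erroneous} if $t \neq s$ and $\varphi(t) = \varphi(s)$. Then
$$(A * B)(s) = C(\varphi(s)) - \sum_{\substack{(I, J, t) \text{ erroneous} \\ \text{of side } \ell}} (A_I * B_J)(t).$$
For each cell $I$ of $A$ with side $\ell$ and corner $a$, we read bucket $\varphi(s - a)$. Its pairs $(J, y)$ correspond exactly to the live triples $(I, J, a + y)$ with $\varphi(a + y) = \varphi(s)$. At most $2^d$ of them have $a + y = s$, and we skip these. The others are the erroneous triples that contain $I$.

We evaluate each erroneous triple recursively. For side $1$ this takes constant time. For a larger side, we sum over the at most $4^d$ pairs of children $I', J'$ for which $(I', J', t)$ is live. Every triple reached in this way is erroneous, and it is reached only once.

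\paragraph{Total running time}
For a fixed query, the time is $O(n/\ell)$ plus a constant for each erroneous triple of side at most $\ell$. By \eqref{eq:live} and $d \geq 2$, the expected number of these triples is
$$\sum_{r = 1, 2, 4, \dots, \ell} O\left( \frac{n^2 r^{d-2}}{P} \right) = O\left( \frac{n}{\ell} \log n \right).$$
Finally, we build $O(\log n)$ independent copies, run a query on all of them in lockstep, and stop when the first one finishes. By Markov's inequality, each copy exceeds twice the expected time with probability at most $1/2$. A union bound over the $O(n^d)$ possible queries shows that, with high probability, all of them take $\Ot(n/\ell)$ time. \qed

\section{Reduction from Convolution Indexing}
\label{app:lower}

Theorem \ref{thm:lower} follows from the next lemma, in which every letter carries one digit of the values.

\begin{lemma}\label{lem:reduction}
Let $\sigma \geq 3$ be a constant and $k \geq 2$. From sequences $a, b \in \{0, \dots, k^\sigma - 1\}^M$ one can construct in $O(Mk)$ time a text of length $O(Mk)$ over $\sigma$ letters such that each Convolution Indexing query reduces, in constant time, to at most $2^\sigma$ histogram queries.
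\end{lemma}

\begin{proof}
Let $e_1, \dots, e_\sigma$ be the unit vectors and $\mathbf{1}$ their sum. Let $\operatorname{dig}(z) \in \{0, \dots, k-1\}^\sigma$ be the vector of base-$k$ digits of $z$. For $0 \leq i, j < M$ set
$$\hat a_i = 2ki \cdot \mathbf{1} + \operatorname{dig}(a_i) \qquad \text{and} \qquad \hat b_j = 2kj \cdot \mathbf{1} + \operatorname{dig}(b_j).$$
For a query $(x, y)$, let $\mathcal{U}$ be the set of vectors $u \in \{0, \dots, 2k-2\}^\sigma$ with $\sum_t u_t k^{t-1} = y$. Each $u_t$ is determined modulo $k$ by the earlier entries, so $|\mathcal{U}| \leq 2^\sigma$. The answer to the query is positive if and only if
\begin{equation}\label{eq:digits}
\hat a_i + \hat b_j = 2kx \cdot \mathbf{1} + u
\end{equation}
for some $i, j$ and some $u \in \mathcal{U}$.

\emph{The text.} We build a string $S_a$ as follows. For $i = 0, \dots, M-1$, append blocks of three equal letters until the histogram is $3\hat a_i$, and then append the marker $\mathtt{211122}$. This is possible because the marker has histogram $3(e_1 + e_2)$ and all entries of $\hat a_{i+1} - \hat a_i$ are positive. We build $S_b$ in the same way from the $\hat b_j$, with the marker $\mathtt{233322}$. Let $K = |S_a| + |S_b| = O(Mk)$. The text consists of the reverse of $S_a$, then $K$ copies of the letter $\mathtt{1}$, and then $S_b$.

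\emph{The queries.} Let $\rho = e_1 + 2e_2 + e_3$. For each $u \in \mathcal{U}$ we ask for the histogram
$$v = Ke_1 + 3(2kx \cdot \mathbf{1} + u) + \rho.$$
Call a prefix of $S_a$ or $S_b$ \textit{special} if it ends after the second character of a marker. The special prefixes have histograms $3\hat a_i + e_1 + e_2$ and $3\hat b_j + e_2 + e_3$. So if \eqref{eq:digits} holds, the central run together with the two corresponding special prefixes is a substring with histogram $v$.

Conversely, take a substring with histogram $v$. It is longer than $K$, so it meets the central run. Hence $v - Ke_1 = r_a + r_b$, where $r_a$ is the histogram of a prefix of $S_a$ or a negative multiple of $e_1$, and likewise $r_b$ for $S_b$. In particular $r_a + r_b \equiv \rho \pmod 3$.

Call a vector \textit{axial} if at most one of its entries is nonzero modulo $3$. From the construction, $r_a$ is axial or congruent to $e_1 + e_2$ or $2e_1 + e_2$, and the residue $e_1 + e_2$ occurs only for special prefixes. Similarly, $r_b$ is axial or congruent to $e_2 + e_3$ or $e_2 + 2e_3$, and the residue $e_2 + e_3$ occurs only for special prefixes. The vectors $r_a$ and $r_b$ are not both axial, since $\rho$ has three nonzero entries. If $r_a \equiv \xi e_1 + e_2$, then $r_b \equiv (1 - \xi)e_1 + e_2 + e_3$ is not axial, which forces $\xi = 1$. If $r_b \equiv e_2 + \xi e_3$, then $r_a \equiv e_1 + e_2 + (1 - \xi)e_3$ is not axial, which again forces $\xi = 1$. So both prefixes are special, and \eqref{eq:digits} holds.
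\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:reduction} with $k = \Theta(M^{\kappa/(1-\kappa)})$ such that $k^\sigma \geq U$, and let $n = Mk$. Then $M = \Theta(n^{1-\kappa})$ and $MU = \Theta(n^{1+(\sigma-1)\kappa})$. The assumed index takes $O(n^{1+\alpha})$ preprocessing time, which is polynomially smaller than $MU$ because $\alpha < (\sigma-1)\kappa$. It takes $O(n^{1-\beta})$ query time, which is polynomially smaller than $M$ because $\kappa < \beta$.
\end{proof}

\end{document}
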